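\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\ff}{\bs{f}}
\newcommand{\mm}{\bs{m}}
\newcommand{\pp}{\bs{p}}
\newcommand{\rr}{\bs{r}}
\newcommand{\uu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\ww}{\bs{w}}
\newcommand{\xx}{\bs{x}}
\newcommand{\yy}{\bs{y}}
\newcommand{\zz}{\bs{z}}
\newcommand{\KK}{\bs{K}}
\newcommand{\YY}{\bs{Y}}
\newcommand{\om}{\bs{\omega}}
\newcommand{\xxi}{\bs{\xi}}
\newcommand{\eeta}{\bs{\eta}}
\newcommand{\cEE}{\bs{\mathcal{E}}}
\newcommand{\tp}{{\rm T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

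\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Error Estimates for Vector-Valued Gaussian Processes]{A Short
Proof of Sobolev Error Estimates for Divergence- or Rotation-free
Gaussian Process Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof, from textbook facts, of the error estimates of
Le Gia, Sloan and Wendland for the predictive mean of divergence- or
rotation-free Gaussian processes. One inequality covers interpolation
and approximation, exact and noisy data, and smooth and rough targets.
The setting is a bounded, simply connected Lipschitz domain in
dimension $d=2,3$, with kernel and target of Sobolev smoothness above
$d/2$, and error norms permitted by the Sobolev embedding. For
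divergence-free fields in three dimensions, target and prior mean must
have the same flux out of each cavity of the domain. This condition is
missing from the original statements and is necessary.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian process regression recovers a function from scattered and
possibly noisy observations. For scalar functions, the convergence of
the predictive mean is well understood, see \cite{Wynne} and its
references. Fields arising in fluid dynamics and electromagnetism often
have vanishing divergence or rotation, and the matrix-valued kernels of
\cite{NW} build this constraint into the process.

The error analysis for such processes is the main result of Le Gia,
Sloan and Wendland \cite{LSW}. It consists of their Theorems 4.5, 4.7,
4.10 and 4.12, which treat interpolation and penalized approximation,
with and without noise. Each has one case for smooth targets and one
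for targets rougher than the kernel. The proofs combine the sampling
inequality of \cite{ALT}, the description of the native spaces and an
eigenvalue bound from \cite{Fus2}, extension operators for constrained
fields from \cite{Fus1,Wen09}, and Fuselier's divergence- and
rotation-free band-limited interpolants \cite{Fus1}, which extend the
scalar construction of \cite{NWW06}. The estimates have since been used
in operator learning \cite{Kempf}, and interpolation with more general
kernels is analysed in \cite{SDL}. We know of no other proof of the
full set of estimates.

The proof given here rests on one observation: \emph{the part of the
target with frequencies above the reciprocal of the separation radius
can be counted as noise}. Its samples are so small that the bound for
noisy data already gives the right order. A smooth substitute for the
target therefore need not interpolate, and a plain Fourier cut-off
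replaces the band-limited interpolation theorem. Working with
potentials removes the theory of matrix-valued native spaces as well.
The eight cases become one short computation with singular values,
Theorem~\ref{thm:main}. Its ingredients are proved directly in
Section~\ref{sec:tools}. In particular, the sampling inequality follows
from Plancherel's theorem and an absorption argument, without
polynomial reproduction, norming sets or a Bramble--Hilbert lemma. No
result from kernel approximation is assumed.

Several of the ideas have earlier sources. Deducing error bounds from
sampling inequalities is the method of \cite{NWW05,WR}, see also
\cite{Madych}. For scalar surface splines, rough targets were smoothed
by Brownlee and Light \cite{BL}, who work with integer orders and first
modify the target near each site so as to keep its values. Closer to
our approach is Yoon \cite{Yoon}, who does not keep the values but needs
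targets in $W_\infty^k$. Stability of interpolation is used to leave
the native space in \cite{EVH}. Bump functions are a familiar way to
prove such stability \cite{DS}, and the oscillation function is
borrowed from irregular sampling theory \cite{AG}. The existence of
regular potentials on Lipschitz domains is known \cite{CM}. Our proof
of it uses a Bogovski\u{\i}-type convolution kernel supported in a
cone, in the spirit of \cite{CMT}.

The contribution of this paper is thus the shorter route. It yields the
same powers of the fill distance, mesh ratio and smoothing parameter as
\cite{LSW}, and needs only a Lipschitz boundary where \cite{LSW} asks
for class $C^{\lceil\tau\rceil,1}$, with $\tau$ the smoothness of the
kernel. We make two restrictions explicit, because the original
statements are false without them. The error norm must be one into
which the Sobolev space in the bound embeds (Remark~\ref{rem:range}).
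In the three-dimensional divergence-free case, a flux condition is
needed if the domain has cavities (Remark~\ref{rem:flux}).

\section{Gaussian Processes and Sobolev Spaces}

Throughout, $d\in\{2,3\}$ and $\cD\subseteq\R^d$ is a bounded, simply
connected Lipschitz domain. We write $|\cdot|$ for Euclidean norms and
$B$ for the open unit ball.

\subsection{The Predictive Mean}

Let $\tau>d/2$ and let $\Phi:\R^d\to\R$ be continuous and integrable,
with
\begin{equation}\label{eq:decay}
c_1(1+|\om|^2)^{-\tau-1}\le\widehat\Phi(\om)\le
c_2(1+|\om|^2)^{-\tau-1},\qquad \om\in\R^d,
\end{equation}
for some $c_1,c_2>0$. The Fourier transform is normalized to be
unitary. Then $\Phi\in C^2(\R^d)$, and the covariance kernel $\KK$ is
one of
\[
\KK_{\dv}(\xx,\yy)=(-\Delta I+\nabla\nabla^\tp)\Phi(\xx-\yy),\qquad
\KK_{\curl}(\xx,\yy)=-\nabla\nabla^\tp\Phi(\xx-\yy).
\]

Let $X=\{\xx_1,\dots,\xx_N\}\subseteq\cD$ consist of $N\ge2$ distinct
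sites, and let $\uu(X)$ denote the stacked values of a function $\uu$
on $X$. We observe $\YY=\vv(X)+\cEE$, where $\vv$ is the target and
$\cEE\in\R^{dN}$ is the noise. For a prior mean $\mm$ and a smoothing
parameter $\lambda\ge0$, the predictive mean is
\begin{equation}\label{eq:mean}
\mm_{N,\lambda}=\mm+\KK(\cdot,X)\bigl(\KK(X,X)+\lambda I\bigr)^{-1}
\bigl(\YY-\mm(X)\bigr),
\end{equation}
with the block matrices $\KK(\cdot,X)=(\KK(\cdot,\xx_j))_j$ and
$\KK(X,X)=(\KK(\xx_i,\xx_j))_{i,j}$. The inverse exists by
Lemma~\ref{lem:kernel} below. The choice $\lambda=0$ gives
interpolation.

The fill distance, separation radius and mesh ratio are
\[
h=\sup_{\xx\in\cD}\min_j|\xx-\xx_j|,\qquad
\delta=\tfrac12\min_{i\ne j}|\xx_i-\xx_j|,\qquad \rho=h/\delta .
\]
Being connected, $\cD$ contains a point at distance $\delta$ from
$\xx_1$, and no site is closer than $\delta$ to that point. Hence
$\delta\le h\le\diam\cD$. The constants $c,C>0$ may depend on $\cD$,
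$\Phi$ and the Sobolev indices, but never on $X$, $\lambda$, the data
or the functions being estimated.

\subsection{Standard Facts from Analysis}\label{sec:facts}

Sobolev norms of vector fields are taken componentwise, and fractional
orders are understood in the Slobodeckij sense or, equivalently, by
real interpolation. On the whole space we abbreviate
\[
\|u\|_\alpha^2=\int_{\R^d}(1+|\om|^2)^\alpha|\widehat u(\om)|^2\,d\om,
\]
so that $\|\cdot\|_0$ is the $L_2$ norm. We use the following classical
facts.

First, $H^\alpha$ embeds into the bounded continuous functions for
$\alpha>d/2$. Stein's extension operator $E$ is bounded from
$H^\alpha(\cD)$ to $H^\alpha(\R^d)$ for every $\alpha\ge0$, by
\cite[Chapter VI]{Stein} and interpolation.

Second, let $1\le q\le\infty$ and $s\ge0$, with $s$ an integer if
$q=\infty$, and put
\[
t=s+d(1/2-1/q)_+ .
\]
We call $(s,q)$ \emph{admissible for} $\alpha>0$ if $t\le\alpha$ and
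$H^\alpha(\cD)$ embeds into $W_q^s(\cD)$. This holds whenever
$t<\alpha$, and also for $t=\alpha$ if $2\le q<\infty$. Admissible
pairs satisfy the Gagliardo--Nirenberg inequality
\begin{equation}\label{eq:GN}
\|u\|_{W_q^s(\cD)}\le C\|u\|_0^{1-t/\alpha}\|u\|_\alpha^{t/\alpha},
\qquad u\in H^\alpha(\R^d).
\end{equation}
For $t=0$ this is H\"older's inequality, and for $t=\alpha$ it is the
embedding itself. In between, it expresses that restriction maps
$(L_2,H^\alpha)_{t/\alpha,1}=B^t_{2,1}(\R^d)$ boundedly into
$W_q^s(\cD)$, see \cite[Chapters 2 and 3]{Triebel}.

Third, we need two forms of the Poincar\'e lemma. A rotation-free field
in $L_2(\cD)^d$ is the gradient of a function in $H^1(\cD)$
\cite[Theorem I.2.9]{GR}. On a connected open set $U\subseteq\R^3$, a
function in $C_c^\infty(U)$ with integral zero is the divergence of a
field in $C_c^\infty(U)^3$ \cite[Theorem 17.30]{Lee}.

\section{Sampling Inequalities and Potentials}\label{sec:tools}

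\subsection{Sampling Inequalities}

We have to bound samples by norms and norms by samples. Both bounds
come from one estimate for the oscillation
\[
\osc_r u(\xx)=\sup_{|\yy|\le1}|u(\xx+r\yy)-u(\xx)|,\qquad r>0 .
\]

\begin{lemma}\label{lem:sampling}
Let $\alpha>d/2$ and let $(s,q)$ be admissible for $\alpha$. Then every
$u\in H^\alpha(\R^d)$ satisfies
\begin{align}
\delta^{d/2}|u(X)|&\le C\bigl(\|u\|_0+\delta^\alpha\|u\|_\alpha\bigr),
\label{eq:trace}\\
\|u\|_{W_q^s(\cD)}&\le
Ch^{-t}\bigl(h^\alpha\|u\|_\alpha+h^{d/2}|u(X)|\bigr).
\label{eq:sampling}
\end{align}
The same holds for vector fields, componentwise.
\end{lemma}

\begin{proof}
Let $u$ first be a Schwartz function. Apply the embedding
$H^\alpha(B)\subseteq C(\overline B)$ to
$\yy\mapsto u(\xx+r\yy)-u(\xx)$, square, and integrate over $\xx$.
Plancherel's theorem for $H^\alpha(B)$-valued functions gives
\[
\|\osc_ru\|_0^2\le C\int_{\R^d}|\widehat u(\om)|^2\,b(r\om)^2\,d\om,
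\qquad
b(\xxi)=\bigl\|\yy\mapsto e^{i\xxi^\tp\yy}-1\bigr\|_{H^\alpha(B)} .
\]
Differentiating, and interpolating between integer orders, we find
$b(\xxi)\le C|\xxi|$ for $|\xxi|\le1$ and $b(\xxi)\le C|\xxi|^\alpha$
for $|\xxi|\ge1$. Thus
$b(\xxi)\le\varepsilon+C_\varepsilon|\xxi|^\alpha$ for every
$\varepsilon>0$. After renaming $\varepsilon$, we obtain
\begin{equation}\label{eq:osc}
\|\osc_ru\|_0\le\varepsilon\|u\|_0+C_\varepsilon r^\alpha\|u\|_\alpha .
\end{equation}
Convergence in $H^\alpha(\R^d)$ implies uniform convergence, so
\eqref{eq:osc} extends to all of $H^\alpha(\R^d)$ by Fatou's lemma.

On the ball $\xx_j+\delta B$ we have $|u(\xx_j)|\le|u|+\osc_\delta u$.
These balls are disjoint. Taking the $L_2$ norm over their union and
using \eqref{eq:osc} proves \eqref{eq:trace}.

Next, let $w=E(u|_\cD)$, so that $\|w\|_\alpha\le C\|u\|_\alpha$. The
points of $\cD$ having $\xx_j$ as a nearest site form a set of measure
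at most $Ch^d$, and on this set $|u|\le|u(\xx_j)|+\osc_hw$. Therefore
\[
\|w\|_0\le C\|u\|_{L_2(\cD)}\le
C\bigl(h^{d/2}|u(X)|+\varepsilon\|w\|_0
+C_\varepsilon h^\alpha\|w\|_\alpha\bigr).
\]
Choose $\varepsilon$ with $C\varepsilon\le1/2$ and absorb the middle
term. Now \eqref{eq:sampling} follows, because \eqref{eq:GN} gives
$\|u\|_{W_q^s(\cD)}\le Ch^{-t}(\|w\|_0+h^\alpha\|w\|_\alpha)$.
\end{proof}

\subsection{Divergence- and Rotation-Free Fields}

To the kernel we attach a first-order operator $L$, acting on
potentials with $n$ components:
\[
\begin{array}{lll}
L=\nabla, & n=1, & \text{for }\KK_{\curl},\\
L=(-\partial_2,\partial_1)^\tp, & n=1, &
\text{for }\KK_{\dv}\text{ and }d=2,\\
L=\curl, & n=3, & \text{for }\KK_{\dv}\text{ and }d=3.
\end{array}
\]
A \emph{cavity} of $\cD$ is a bounded component of
$G=\R^d\setminus\overline\cD$. For $\alpha>d/2$, let $\cV^\alpha$ be
the closed subspace of those $\ff\in H^\alpha(\cD)^d$ which are
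rotation-free if $\KK=\KK_{\curl}$, and divergence-free if
$\KK=\KK_{\dv}$. In the third case above we also require
\begin{equation}\label{eq:flux}
\int_{\partial U}\ff\cdot\bs{\nu}\,dS=0
\qquad\text{for every cavity }U,
\end{equation}
where $\bs\nu$ is the outer unit normal of $U$. This condition is empty
if $G$ is connected.

\begin{lemma}\label{lem:potential}
Let $\alpha>d/2$. For every $\ff\in\cV^\alpha$ there is a
$\pp\in H^{\alpha+1}(\R^d)^n$ with $L\pp=\ff$ on $\cD$ and
$\|\pp\|_{\alpha+1}\le C\|\ff\|_{H^\alpha(\cD)^d}$.
\end{lemma}

\begin{proof}
The bounded map $\pp\mapsto(L\pp)|_\cD$ takes values in $\cV^\alpha$,
where \eqref{eq:flux} follows from the divergence theorem on $U$. By
the open mapping theorem, it is enough to show that this map is onto.

If $L=\nabla$, then $\ff=\nabla p$ with $p\in H^1(\cD)$. Since
$\nabla p\in H^\alpha(\cD)^d$, we have $p\in H^{\alpha+1}(\cD)$, and
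$Ep$ is the required potential. The second case is the first one
applied to $(f_2,-f_1)^\tp$.

In the third case, extend $\ff$ to a compactly supported
$\ww\in H^\alpha(\R^3)^3$. We shall remove its divergence without
changing it on $\cD$. Every point of $\R^3\setminus\cD$ has an open
neighbourhood $O$ and an associated closed ball $Q$ such that
\[
(O\setminus\cD)+\theta Q\subseteq G,\qquad 0<\theta\le1 .
\]
This is clear in $G$, and on $\partial\cD$ it is the exterior cone
property of a Lipschitz graph. A smooth partition of unity splits
$\dv\ww$ into finitely many $g_k\in H^{\alpha-1}(\R^3)$, each with
compact support in such a set $O_k\setminus\cD$. Choose smooth
functions $\phi_k$ of integral one, supported in $Q_k$, and put
\[
\ww_k=\int_0^1\!\int_{Q_k}\yy\,\phi_k(\yy)\,
g_k(\cdot-\theta\yy)\,d\yy\,d\theta .
\]
This field has compact support and vanishes on $\cD$. As
$\yy\phi_k(\yy)$ has a rapidly decreasing Fourier transform,
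\[
|\widehat\ww_k(\om)|\le
C|\widehat g_k(\om)|\int_0^1\frac{d\theta}{(1+\theta|\om|)^2}
=\frac{C|\widehat g_k(\om)|}{1+|\om|},
\]
so $\ww_k\in H^\alpha(\R^3)^3$. The distributional identity
$\yy\cdot\nabla g_k(\cdot-\theta\yy)
=-\partial_\theta[g_k(\cdot-\theta\yy)]$ shows that
$\dv\ww_k=g_k-\phi_k*g_k$.

Hence $\ww-\sum_k\ww_k$ is a compactly supported extension of $\ff$
whose divergence $\sum_k\phi_k*g_k$ lies in $C_c^\infty(G)$. This
divergence has integral zero over each cavity by \eqref{eq:flux}. It
has integral zero over $\R^3$, and so also over the unbounded component
of $G$. By the Poincar\'e lemma it is the divergence of a field in
$C_c^\infty(G)^3$. Subtracting that field leaves a compactly supported,
divergence-free extension $\uu\in H^\alpha(\R^3)^3$ of $\ff$.

Finally, let $\widehat\pp(\om)=i\om\times\widehat\uu(\om)/|\om|^2$.
Then $\curl\pp=\uu$. Moreover $\pp\in H^{\alpha+1}(\R^3)^3$, because
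$\widehat\uu$ is bounded and $|\om|^{-2}$ is locally integrable in
$\R^3$.
\end{proof}

\subsection{Divergence- and Rotation-Free Kernels}

Let $\cP$ be the real space $H^{\tau+1}(\R^d)^n$ with the Hilbert norm
\[
\|\pp\|_\cP^2=(2\pi)^{-d/2}\int_{\R^d}
\frac{|\widehat\pp(\om)|^2}{\widehat\Phi(\om)}\,d\om ,
\]
which is equivalent to $\|\pp\|_{\tau+1}$ by \eqref{eq:decay}. The
kernel enters the proof only through the bounded operator
\[
T:\cP\to\R^{dN},\qquad T\pp=(L\pp)(X).
\]
This is the viewpoint of generalized interpolation \cite{NW}.

\begin{lemma}\label{lem:kernel}
For every $\ba\in\R^{dN}$ we have
\[
LT^*\ba=\KK(\cdot,X)\ba\qquad\text{and}\qquad
\|T^*\ba\|_\cP\ge c\,\delta^{\tau-d/2}|\ba| .
\]
In particular, $\KK(X,X)=TT^*$ is positive definite.
\end{lemma}

\begin{proof}
Write $\widehat{L\pp}=iM\widehat\pp$, where the real $d\times n$ matrix
$M$ is linear in $\om$. Then $MM^\tp$ is $\om\om^\tp$ for $\KK_{\curl}$
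and $|\om|^2I-\om\om^\tp$ for $\KK_{\dv}$, so $\KK(\cdot,\bs0)$ has
Fourier transform $\widehat\Phi MM^\tp$. Fourier inversion in
$\ba^\tp T\pp=\sum_j\ba_j^\tp L\pp(\xx_j)$ shows that
\[
\widehat{T^*\ba}(\om)=-i\,\widehat\Phi(\om)M(\om)^\tp
\sum_{j=1}^Ne^{-i\xx_j^\tp\om}\ba_j .
\]
Multiplication by $iM$ gives the first claim.

Every constant field $\bb$ is the image under $L$ of a linear function,
namely $\bb^\tp\xx$, $b_2x_1-b_1x_2$ or $\frac12\bb\times\xx$. Cutting
off, we obtain fixed
$\bs\psi_1,\dots,\bs\psi_d\in C_c^\infty(B)^n$ such that
$L\bs\psi_l(\bs0)$ is the $l$-th unit vector. Put
\[
\pp(\xx)=\delta\sum_{j=1}^N\sum_{l=1}^d a_{jl}\,
\bs\psi_l\Bigl(\frac{\xx-\xx_j}{\delta}\Bigr).
\]
Terms with different $j$ have disjoint supports. Hence $T\pp=\ba$ and
$\|\pp\|_k\le C\delta^{1+d/2-k}|\ba|$ for each integer $k\ge0$.
H\"older's inequality on the Fourier side extends this to $k=\tau+1$.
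The second claim follows from
\[
|\ba|^2=\langle T^*\ba,\pp\rangle_\cP
\le C\delta^{d/2-\tau}|\ba|\,\|T^*\ba\|_\cP .\qedhere
\]
\end{proof}

\section{Error Analysis}

We collect the hypotheses, prove the general estimate, and then read
off the theorems of \cite{LSW}.

\begin{assumption}\label{ass:setting}
The domain $\cD\subseteq\R^d$, $d\in\{2,3\}$, is bounded, simply
connected and Lipschitz. The kernel is $\KK_{\dv}$ or $\KK_{\curl}$,
where $\Phi$ satisfies \eqref{eq:decay} with $\tau>d/2$.
\end{assumption}

\begin{assumption}\label{ass:target}
For some $\beta>d/2$ we have $\vv,\mm\in H^\beta(\cD)^d$ and
$\vv-\mm\in\cV^\beta$. The pair $(s,q)$ is admissible for
$\mu=\min\{\beta,\tau\}$, and $t=s+d(1/2-1/q)_+$.
\end{assumption}

\subsection{A Single Estimate for the Predictive Mean}

\begin{theorem}[General Error Estimate]\label{thm:main}
Under Assumptions \ref{ass:setting} and \ref{ass:target}, the bound
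\[
\|\vv-\mm_{N,\lambda}\|_{W_q^s(\cD)^d}\le
Ch^{-t}\bigl(h^\tau+\sqrt\lambda\,h^{d/2}\bigr)
\left(\frac{\|\vv-\mm\|_{H^\mu(\cD)^d}}{\delta^{\tau-\mu}}
+\frac{|\cEE|}{\delta^{\tau-d/2}+\sqrt\lambda}\right)
\]
holds for every set $X\subseteq\cD$ of $N\ge2$ sites, every
$\lambda\ge0$ and every $\cEE\in\R^{dN}$.
\end{theorem}

\begin{proof}
Abbreviate
\[
F=\|\vv-\mm\|_{H^\mu(\cD)^d},\qquad
\kappa=\delta^{\tau-d/2}+\sqrt\lambda,\qquad
R=\delta^{\mu-\tau}F+|\cEE|/\kappa .
\]
By Lemma~\ref{lem:potential}, $\vv-\mm=L\pp$ on $\cD$ with
$\|\pp\|_{\mu+1}\le CF$. Define $\pp_0$ by restricting $\widehat\pp$ to
$|\om|\le1/\delta$, and let $\rr=L(\pp-\pp_0)$. Comparing Fourier
weights, we get
\[
\|\pp_0\|_\cP\le C\delta^{\mu-\tau}F\le CR,\qquad
\|\rr\|_\mu\le CF,\qquad \|\rr\|_0\le C\delta^\mu F .
\]
Since $\delta\le h$ and $t\le\tau$, inequality \eqref{eq:GN} yields
\begin{equation}\label{eq:rough}
\|\rr\|_{W_q^s(\cD)^d}\le C\delta^{\mu-t}F\le Ch^{\tau-t}R .
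\end{equation}
By \eqref{eq:trace}, $|\rr(X)|\le C\delta^{\mu-d/2}F\le C\kappa R$. We
count these samples as noise and set $\eeta=\rr(X)+\cEE$. Then
\[
\YY-\mm(X)=T\pp_0+\eeta,\qquad |\eeta|\le C\kappa R .
\]

Let $S=T^*(TT^*+\lambda I)^{-1}$. By \eqref{eq:mean} and
Lemma~\ref{lem:kernel}, $\mm_{N,\lambda}-\mm=LS(T\pp_0+\eeta)$.
Therefore, on $\cD$,
\[
\vv-\mm_{N,\lambda}=\rr+L\zz,\qquad \zz=(I-ST)\pp_0-S\eeta .
\]
The same lemma shows that the $dN$ singular values $\varsigma$ of $T$
are at least $c\,\delta^{\tau-d/2}$. The singular value decomposition
gives $\|I-ST\|\le1$ and $\|TS\|\le1$, as well as
\[
\|S\|=\max_\varsigma\frac{\varsigma}{\varsigma^2+\lambda}
\le\frac C\kappa,\qquad
\|T(I-ST)\|=\max_\varsigma\frac{\lambda\varsigma}{\varsigma^2+\lambda}
\le\sqrt\lambda\le\kappa .
\]
Consequently $\|L\zz\|_\tau\le C\|\zz\|_\cP\le CR$ and
$|(L\zz)(X)|=|T\zz|\le C\kappa R$. The pair $(s,q)$ is also admissible
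for $\tau\ge\mu$, so \eqref{eq:sampling} gives
\[
\|L\zz\|_{W_q^s(\cD)^d}\le Ch^{-t}\bigl(h^\tau+h^{d/2}\kappa\bigr)R
\le Ch^{-t}\bigl(h^\tau+\sqrt\lambda\,h^{d/2}\bigr)R .
\]
Adding \eqref{eq:rough} completes the proof.
\end{proof}

\subsection{Consequences for Interpolation and Approximation}

To match the notation of \cite{LSW}, put $\gamma=\max\{2,q\}$ and
$\mathcal N_\mu=\|\vv\|_{H^\mu(\cD)^d}+\|\mm\|_{H^\mu(\cD)^d}$. The
noise may now be random with an arbitrary distribution. Exact data
correspond to $\cEE=\bs0$.

\begin{corollary}[Interpolation and Approximation, with or without
Noise]\label{cor:all}
Let Assumptions \ref{ass:setting} and \ref{ass:target} hold, and let
$N\ge2$.
\begin{enumerate}
\item For $\lambda=0$,
\[
\E\|\vv-\mm_{N,0}\|_{W_q^s(\cD)^d}\le
Ch^{\mu-t}\rho^{\tau-\mu}\mathcal N_\mu
+Ch^{d/\gamma-s}\rho^{\tau-d/2}\,\E|\cEE| .
\]
\item For $\lambda>0$,
\begin{align*}
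\E\|\vv-\mm_{N,\lambda}\|_{W_q^s(\cD)^d}\le{}&
C\bigl(h^{\mu-t}+\sqrt\lambda\,h^{\mu-\tau+d/\gamma-s}\bigr)
\rho^{\tau-\mu}\mathcal N_\mu\\
&+C\bigl(\lambda^{-1/2}h^{\tau-t}+h^{d/\gamma-s}\bigr)\E|\cEE| .
\end{align*}
\item If the noise at each site is centred Gaussian with covariance
$\sigma^2I$, and $\lambda=\sigma^2>0$, then the last line is at most
$C\rho^{d/2}(h^{\tau-t-d/2}+\sigma h^{d/\gamma-s-d/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Insert $\delta=h/\rho$ and $d/2-t=d/\gamma-s$ in
Theorem~\ref{thm:main} and take expectations. For the second part, drop
$\delta^{\tau-d/2}$ from the last denominator. For the third, use
$\E|\cEE|\le\sigma\sqrt{dN}$ and $N\le C\delta^{-d}$. The latter holds
because the balls $\xx_j+\delta B$ are disjoint and lie in a fixed
bounded set.
\end{proof}

Since $\E|\cEE|\le(\E|\cEE|^2)^{1/2}$, the first part gives the bounds
of \cite[Theorems 4.5 and 4.7]{LSW}. The second gives those of
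\cite[Theorems 4.10 and 4.12]{LSW}, and the third that of
\cite[Corollary 4.15]{LSW}. In each of them, the case $\beta<\tau$ is
$\mu=\beta$. The case $\beta\ge\tau$ is $\mu=\tau$, where the factor
$\rho^{\tau-\mu}$ disappears. The requirement $h\le h_0$ of \cite{LSW}
is replaced by $N\ge2$, which holds as soon as $h<\frac12\diam\cD$. We
close by explaining the two restrictions in
Assumption~\ref{ass:target}.

\begin{remark}\label{rem:range}
The range $0\le s\le\ell$ in \cite{LSW} comes from a sampling
inequality and has to be computed with the smoothness $\mu$, as in the
proofs there. All pairs in that range are admissible for $\mu$, except
for the endpoint $d=2$, $q=\infty$, $s=\mu-1\in\N$, where the Sobolev
embedding fails. No estimate of the stated form holds for a pair that
is not admissible. Indeed, fix $X$ and take $\mm=\bs0$, $\cEE=\bs0$ and
$\vv=L\bs\psi$, with $\bs\psi$ smooth and supported in a fixed ball in
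$\cD\setminus X$. Then $\mm_{N,\lambda}=\bs0$, and the estimate becomes
the Sobolev inequality $\|L\bs\psi\|_{W_q^s}\le C_X\|L\bs\psi\|_{H^\mu}$,
which is false for such pairs.
\end{remark}

\begin{remark}\label{rem:flux}
Condition \eqref{eq:flux} for $\vv-\mm$ is not stated in \cite{LSW}. It
is empty if ``simply connected'' is understood there to exclude
cavities, and otherwise it is necessary. By Lemma~\ref{lem:kernel},
$\mm_{N,\lambda}-\mm$ is a curl on all of $\R^3$, so it has no flux out
of any cavity. The error thus has the same fluxes as $\vv-\mm$, and it
cannot tend to zero uniformly unless they vanish. For example, the
shell $\cD=\{\xx\in\R^3:1<|\xx|<2\}$ is smooth and simply connected,
and $\vv(\xx)=\xx/|\xx|^3$ is smooth and divergence-free on its
closure. With $\mm=\bs0$, the error has flux $4\pi$ through the unit
sphere. Hence $\sup_\cD|\vv-\mm_{N,\lambda}|\ge1$ for every $X$ and
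every $\lambda$. The condition is classical for vector potentials, and
it appears in the kernel literature in \cite[Proposition 3]{FW}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AG} A. Aldroubi and K. Gr\"ochenig, \emph{Nonuniform sampling
and reconstruction in shift-invariant spaces}, SIAM Rev. 43 (2001),
585--620.

\bibitem{ALT} R. Arcang\'eli, M. C. L\'opez de Silanes and J. J.
Torrens, \emph{An extension of a bound for functions in Sobolev spaces,
with applications to $(m,s)$-spline interpolation and smoothing},
Numer. Math. 107 (2007), 181--211.

\bibitem{BL} R. Brownlee and W. Light, \emph{Approximation orders for
interpolation by surface splines to rough functions}, IMA J. Numer.
Anal. 24 (2004), 179--192.

\bibitem{CM} M. Costabel and A. McIntosh, \emph{On Bogovski\u{\i} and
regularized Poincar\'e integral operators for de Rham complexes on
Lipschitz domains}, Math. Z. 265 (2010), 297--320.

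\bibitem{CMT} M. Costabel, A. McIntosh and R. J. Taggart,
\emph{Potential maps, Hardy spaces, and tent spaces on special
Lipschitz domains}, arXiv:1006.0562.

\bibitem{DS} S. De Marchi and R. Schaback, \emph{Stability of
kernel-based interpolation}, Adv. Comput. Math. 32 (2010), 155--161.

\bibitem{EVH} T. Ehring, M.-P. Vogel and B. Haasdonk, \emph{Escaping
the native space of Sobolev kernels by interpolation},
arXiv:2512.07262.

\bibitem{Fus1} E. J. Fuselier, \emph{Sobolev-type approximation rates
for divergence-free and curl-free RBF interpolants}, Math. Comp. 77
(2008), 1407--1423.

\bibitem{Fus2} E. J. Fuselier, \emph{Improved stability estimates and a
characterization of the native space for matrix-valued RBFs}, Adv.
Comput. Math. 29 (2008), 269--290.

\bibitem{FW} E. J. Fuselier and G. B. Wright, \emph{A radial basis
function method for computing Helmholtz--Hodge decompositions},
arXiv:1502.01575.

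\bibitem{GR} V. Girault and P.-A. Raviart, \emph{Finite Element Methods
for Navier--Stokes Equations}, Springer, 1986.

\bibitem{Kempf} R. Kempf, \emph{Kernel-based operator learning: error
analysis, budget allocation, and a physics-informed extension},
arXiv:2607.06287.

\bibitem{LSW} Q. T. Le Gia, I. H. Sloan and H. Wendland,
\emph{Vector-valued Gaussian processes for approximating divergence- or
rotation-free vector fields}, arXiv preprint, November 2025.

\bibitem{Lee} J. M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd
ed., Springer, 2013.

\bibitem{Madych} W. R. Madych, \emph{An estimate for multivariate
interpolation II}, J. Approx. Theory 142 (2006), 116--128.

\bibitem{NW} F. J. Narcowich and J. D. Ward, \emph{Generalized Hermite
interpolation via matrix-valued conditionally positive definite
functions}, Math. Comp. 63 (1994), 661--687.

\bibitem{NWW05} F. J. Narcowich, J. D. Ward and H. Wendland,
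\emph{Sobolev bounds on functions with scattered zeros, with
applications to radial basis function surface fitting}, Math. Comp. 74
(2005), 743--763.

\bibitem{NWW06} F. J. Narcowich, J. D. Ward and H. Wendland,
\emph{Sobolev error estimates and a Bernstein inequality for scattered
data interpolation via radial basis functions}, Constr. Approx. 24
(2006), 175--186.

\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and
Differentiability Properties of Functions}, Princeton University Press,
1970.

\bibitem{SDL} Z. Sun, L. Dong and L. Ling, \emph{Error estimates for
vector field interpolation based on generalized matrix-valued kernels},
arXiv:2608.04313.

\bibitem{Triebel} H. Triebel, \emph{Theory of Function Spaces},
Birkh\"auser, 1983.

\bibitem{Wen09} H. Wendland, \emph{Divergence-free kernel methods for
approximating the Stokes problem}, SIAM J. Numer. Anal. 47 (2009),
3158--3179.

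\bibitem{WR} H. Wendland and C. Rieger, \emph{Approximate interpolation
with applications to selecting smoothing parameters}, Numer. Math. 101
(2005), 729--748.

\bibitem{Wynne} G. Wynne, F.-X. Briol and M. Girolami,
\emph{Convergence guarantees for Gaussian process means with
misspecified likelihoods and smoothness}, J. Mach. Learn. Res. 22
(2021), no. 123.

\bibitem{Yoon} J. Yoon, \emph{$L_p$-error estimates for ``shifted''
surface spline interpolation on Sobolev space}, Math. Comp. 72 (2003),
1349--1367.

\end{thebibliography}

\end{document}
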